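# When Does Dynamic Benchmark Consistency Imply Equilibrium Tracking? Saving and Trading Regret in Time-Varying Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a repeated game, a regret bound $g$ places play within $O(g/T)$ of the coarse correlated equilibria. We ask what replaces this fact when the stage game changes $V$ times and regret is measured against action sequences with $C\ge V$ changes. For every finite family of $N$-player games, we determine the largest tracking error, in the sense of Crippa, Gur and Light (2025), that such a bound permits. Subject to the trivial cap of order $T$, there are three possibilities. The error has order $gV^d$ for an integer $0\le d\le N/2$, or it is $ge^{\Theta(V)}$, or it is linear in $T$ after a bounded number of changes. Every case occurs, and increasing $C$ never helps. The cause is that players can save negative regret and transfer it to one another. We obtain a necessary and sufficient condition for dynamic benchmark consistency to imply tracking, characterize all play that consistent policies can generate, and settle two conjectures of Crippa, Gur and Light.

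## 1 Introduction

### 1.1 Motivation

A platform often knows the performance guarantee of its participants' algorithms but not their code. In a fixed game this suffices for a prediction: any algorithms with small regret produce play close to a coarse correlated equilibrium (CCE).

Crippa, Gur and Light (2025), henceforth CGL, study the analogous prediction in changing games. They call a policy *dynamic benchmark consistent* if its regret against action sequences with a prescribed number of changes is sublinear. Their *tracking error* measures how far play is from the CCE set of the current game. They prove that consistency implies sublinear tracking error when each player has a single best reply. For general games they assume more than consistency. An example with one game change and one benchmark change shows that some further assumption is needed there.

It is thus not known what the guarantee itself implies. How large can the tracking error be, as a function of the regret bound and the number of changes? Which features of the games decide this? Does a more demanding benchmark help?

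### 1.2 Limitation of dynamic benchmarks as a basis for prediction

Two examples show what can happen. The first alters one parameter in the pricing example of CGL.

**Example 1 (Saving regret).** Two sellers choose prices in $\{1,2\}$. A seller who charges $p$ against $p'$ earns
$$\frac{p\,e^{4-\beta p}}{1+e^{4-\beta p}+e^{4-\beta p'}}.$$
Let $\beta=5/4$ in the first half of the season and $\beta=7/4$ in the second. The rounded payoffs are:

| $(p,p')$ | $(1,1)$ | $(2,1)$ | $(1,2)$ | $(2,2)$ |
|---|---|---|---|---|
| $\beta=5/4$ | 0.4845 | 0.4243 | 0.7405 | 0.8996 |
| $\beta=7/4$ | 0.4750 | 0.2717 | 0.7818 | 0.7673 |

Suppose the sellers alternate between $(1,1)$ and $(2,2)$ in the first half. Each outperforms the best fixed price by about $0.030$ per period, and $o(T)$ benchmark changes cannot close this gap. In the second half the high price is strictly dominated, but playing $(2,2)$ costs less than $0.015$ in regret per period. The savings therefore pay for the high price throughout the second half.

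**Example 2 (Trading regret).** Two players choose actions in $\{0,1\}$. One is the leader, who earns $1$ for playing $0$ and nothing otherwise. The other earns $\omega>0$ for matching the leader and nothing otherwise. Whoever leads, the only CCE is $(0,0)$.

If play alternates between $(0,0)$ and $(1,1)$ for $2n$ periods, the leader has regret $n$ and the follower has regret $-\omega n$. After the roles are exchanged, the new leader can afford the same pattern for $2\omega n$ periods. With $\omega=2$, an initial allowance $g$ doubles at every change. The tracking error becomes linear after about $\log_2(T/g)$ changes, although the equilibrium never moves.

### 1.3 Main contributions

**Formulation.** We study the largest tracking error compatible with regret $g$ against $C$ action changes, when the game changes at most $V\le C$ times within a finite family.

**Equilibrium analysis.** Consistent policies can generate exactly those sequences of distributions along which no player's accumulated regret ever exceeds $o(T)$ (Theorem 1). Our main result, Theorem 2, then sorts all finite families into the classes below, which are defined in §4.2. The last column takes $C=V$ and $g$ of the order guaranteed by the Exp3S algorithm.

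| Class | Worst-case error (capped at $T$) | Changes needed for linear error |
|---|---|---|
| degree $0$ | $\Theta(g)$ | $\Theta(T)$ |
| degree $d$, $1\le d\le N/2$ | $\Theta(gV^d)$ | $\Theta\big((T/\ln T)^{1/(2d+1)}\big)$ |
| infinite degree | $ge^{\Theta(V)}$ | $\Theta(\ln T)$ |
| leaky | $\Theta(T)$ | at most $2N+2$ |

The lower bounds use bandit policies whose guarantee holds for all payoff functions. When $V\to\infty$, consistency implies tracking exactly for families of degree $0$. For two players we also find the exact base of the exponential.

CGL conjecture that every consistent policy satisfies the additional hypothesis of their tracking theorem. Our results refute this for every sublinear budget $C\ge V$, even among policies that are consistent for all payoff functions.

**Welfare analysis.** The dynamic price of anarchy of CGL is always attained by consistent policies, as they conjectured. Contrary to the statement of their Corollary 2, however, consistent policies can also exceed it by an arbitrary factor.

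## 2 Literature Review

**Learning in games.** The closest work is CGL. Their Theorem 2 treats single best-reply games, which have degree $0$. Their Theorem 4 proves tracking when the positive parts of the regrets in the stationary segments have a sublinear sum. Their Appendix F offsets positive regret by negative regret with $C=V=1$, using a policy tailored to one payoff sequence. That construction is defeated by a second benchmark change.

Following a schedule and reverting to a safe algorithm is a device of Monnot and Piliouras (2017) and of CGL. We add a randomized test that works for arbitrary payoffs at a cost of order $\sqrt T$. Tracking bounds for particular algorithms appear in Duvocelle et al. (2023), Zhang et al. (2022) and Anagnostides et al. (2023). The last paper uses the nonnegativity of a sum of dynamic regrets. The duality between Minty conditions and equilibria with negative regret, which underlies the first assertion of Proposition 2, is developed by Anagnostides et al. (2025).

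**Single-agent learning.** We use the Exp3S algorithm of Auer et al. (2002). Qian and Wei (2026) exploit noiseless feedback to detect changes, and use negative regret to pay for exploration. In our setting the growth of the error comes from transfers between players.

**Linear models of growth.** Pooling slack in incentive constraints across games goes back at least to Bernheim and Whinston (1990). Our cones of trades resemble the production cones of Gale (1956) and the solvency cones of Kabanov (1999). A dichotomy between polynomial growth of integer degree and at least exponential growth is known for running times of vector addition systems with states (Zuleger 2020). There the parameter is the initial stock and steps are bounded. Here it is the number of steps, and steps may be arbitrarily large. We prove the growth result we need directly.

## 3 Model

### 3.1 Primitives and notations

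There are $N$ players with finite action sets $A^i$, where $|A^i|\ge2$, and $A=\prod_iA^i$. A game $\Gamma$ consists of payoff functions $u^i:A\to[-M,M]$. The players face a sequence $\mathcal G_T=(\Gamma_1,\dots,\Gamma_T)$. They randomize independently, and each observes only her own actions and realized payoffs.

The *batches* $\mathcal T_{(k)}$ are the maximal intervals on which the game is constant. Batch $k$ has length $n_k$ and game $\Gamma_{(k)}$. The number of *changes* is the number of batches minus one. For a policy profile $\pi$, let
$$\bar\delta^\pi_{(k)}=\frac1{n_k}\sum_{t\in\mathcal T_{(k)}}\mathbb E^\pi[\delta_{a_t}].$$

For a vector $z$, we write $|z|$ for its $\ell_1$-norm and $z^+,z^-\ge0$ for its positive and negative parts. Distances are in $\ell_1$. Any other $p$-norm changes them by a factor of at most $|A|$. For $\mu\in\mathbb R_+^A$, define
$$r^i_\Gamma(\mu)=\max_{x\in A^i}\sum_{a\in A}\mu(a)\big[u^i(x,a^{-i})-u^i(a)\big].$$
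This function is positively homogeneous and $2M$-Lipschitz. The CCE set is $\mathcal H(\Gamma)=\{q\in\Delta(A):r_\Gamma(q)\le0\}$.

### 3.2 Dynamic benchmark consistency

**Definition 1 (Regret guarantees).** A policy $\pi^i$ is a *$(C,g)$-policy* for the payoffs $(u^i_t)_{t\le T}$ if
$$\mathbb E^{\pi^i,\sigma^{-i}}\sum_{t=1}^T\big[u^i_t(x_t,a_t^{-i})-u^i_t(a_t)\big]\le g$$
for every action sequence $(x_t)$ with at most $C$ changes and every strategy $\sigma^{-i}$ mapping outcome histories to $\Delta(A^{-i})$. It is *universal* if this holds for all payoff sequences with values in $[-M,M]$.

Following CGL, a policy specified for every horizon is *DB$(C)$-consistent* if it is a $(C_T,g(T))$-policy with $g(T)=o(T)$. For integers $0\le C<T$, put
$$g_0=g_0(T,C)=\sqrt{(C+1)\,T\,\ln\frac{eT}{C+1}}\;\ge\;\max\{C+1,\sqrt T\}.$$
We use one known fact about learning. There is $\bar c=\bar c(A,M)$ such that each player has a universal $(C,\bar cg_0)$-policy. This is Exp3S (Auer et al. 2002, Theorem 8.1), tuned as in Appendix E of CGL. Note that $g_0(T,C_T)=o(T)$ whenever $C_T=o(T)$.

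### 3.3 Worst-case tracking error

The tracking error of CGL is
$$err(\mathcal G_T,\pi)=\sum_kn_k\operatorname{dist}\big(\bar\delta^\pi_{(k)},\mathcal H(\Gamma_{(k)})\big).$$
As they do, we draw games from a finite family $\mathcal F$. To exclude trivial cases, we assume $|\mathcal F|\ge2$ and $\mathcal H(\Gamma)\ne\Delta(A)$ for some $\Gamma\in\mathcal F$.

**Definition 2 (Worst-case tracking error).** $E_{\mathcal F}=E_{\mathcal F}(T,V,C,g)$ is the supremum of $err(\mathcal G_T,\pi)$ over sequences from $\mathcal F$ with at most $V$ changes and profiles of $(C,g)$-policies for those sequences.

Constants, including those implied by $\asymp$, depend only on $\mathcal F$ and $M$ unless stated otherwise. The letters $c,c'$ denote positive constants that may change between occurrences.

### 3.4 Discussion

The quantity $E_{\mathcal F}$ measures what can be inferred from a guarantee. Particular algorithms may do better, and Exp3S does so by Theorem 4 of CGL. Like their trigger policies, our lower-bound policies follow a schedule designed for the sequence being played. Their regret guarantee does not depend on that sequence being the true one.

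## 4 Characterizing joint distributions of play and their worst-case tracking error

### 4.1 Attainable distributions of play

Regret may be saved, but it cannot be borrowed from the future.

**Lemma 1 (No borrowing).** Suppose $\mathcal G_T$ has at most $C$ changes and $\pi$ is a profile of $(C,g)$-policies for it. Then, for all $i$ and $k$,
$$\sum_{j\le k}n_j\,r^i_{\Gamma_{(j)}}\big(\bar\delta^\pi_{(j)}\big)\le g.$$

This is essentially the only restriction.

**Proposition 1 (Implementation).** Suppose $\mathcal G_T$ has at most $C<T$ changes. Let $B\ge0$ and targets $q_k\in\Delta(A)$ satisfy
$$\sum_{j\le k}n_j\,r^i_{\Gamma_{(j)}}(q_j)\le B\qquad\text{for all }i,k.\tag{1}$$
Let $h\ge\sqrt T$ be an integer and $\varepsilon=1/h+2T/h^2$. There is a profile $\pi$ of universal $(C,B+c_1(g_0+h))$-policies, where $c_1=c_1(A,M)$, such that
$$n_k\big|\bar\delta^\pi_{(k)}-q_k\big|\le2|A|+2\varepsilon n_k\qquad\text{for all }k.\tag{2}$$

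**Main ideas of the proof.** The players follow a schedule that matches the target on every interval, so each benchmark change gains only a constant. Each player occasionally tries another action and compares her payoff with the scheduled one. A hidden discrepancy survives for $O(h)$ periods in expectation, while two honest players rarely experiment together. The proofs for this subsection are in Appendix A. ∎

**Theorem 1 (Attainable play).** Let $\mathcal G_T$ have at most $C_T=o(T)$ changes, and fix targets $q_{T,k}\in\Delta(A)$ for its batches. The following are equivalent.

1. Some DB$(C)$-consistent profile satisfies $\sum_kn_k|\bar\delta^\pi_{(k)}-q_{T,k}|=o(T)$.
2. Some profile of universal DB$(C)$-consistent policies does so.
3. The targets satisfy (1) with $B=o(T)$.

With no changes, this gives Theorem 1 of CGL without their rationality assumption.

### 4.2 The worst-case tracking error

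We first isolate the situation of Example 1.

**Definition 3 (Savers and leaky families).** Player $i$ is a *saver* if $r^i_\Gamma(q)<0$ for some $\Gamma\in\mathcal F$ and $q\in\mathcal H(\Gamma)$. Let $P$ be the set of players who are not savers, and write $r^P_\Gamma=(r^i_\Gamma)_{i\in P}$. The family is *leaky* if $r^P_\Gamma(q)\le0$ for some $\Gamma\in\mathcal F$ and $q\in\Delta(A)\setminus\mathcal H(\Gamma)$.

In a leaky family the savers alone can pay for play that is out of equilibrium. Otherwise someone in $P$ must pay, and what matters is whether she can be repaid.

**Definition 4 (Trades, cycles and degree).** Suppose $\mathcal F$ is not leaky. A *trade* is an element of one of the cones
$$Z_\Gamma=\{z\in\mathbb R^P: z\le-r^P_\Gamma(\mu)\text{ for some }\mu\ge0\},\qquad\Gamma\in\mathcal F.$$
For $U\subseteq P$, a *$U$-cycle* is a finite list of trades, each nonnegative outside $U$, whose sum is nonnegative. It is *trivial* if all its trades are zero. Let $U^\sharp$ be the set of coordinates in which some $U$-cycle has a positive sum. Set $U_0=P$ and $U_{j+1}=U_j^\sharp$. The *degree* of $\mathcal F$ is
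$$d=\min\{j\ge0:\text{every }U_j\text{-cycle is trivial}\},\qquad\min\emptyset=\infty.$$

In a $U$-cycle, only members of $U$ ever pay, and all are fully repaid. The map $U\mapsto U^\sharp$ is monotone, so $U_0\supseteq U_1\supseteq\cdots$. Each $Z_\Gamma$ is a projection of a polyhedral cone and hence polyhedral.

**Theorem 2 (Classification).** There are constants $c_0,c,c'>0$ such that the following holds whenever $2N+2\le V\le C<T$ and $c_0g_0(T,C)\le g\le T$.

1. If $\mathcal F$ is leaky, then $E_{\mathcal F}\asymp T$.
2. If $\mathcal F$ has finite degree $d$, then $d\le N/2$ and $E_{\mathcal F}\asymp\min\{T,gV^d\}$.
3. If $\mathcal F$ has infinite degree, then $c\min\{T,ge^{cV}\}\le E_{\mathcal F}\le c'\min\{T,ge^{c'V}\}$.

The lower bounds are attained by universal policies. The upper bounds hold for all $g>0$ and $1\le V\le C$.

**Main ideas of the proof.** Regard unused regret as a balance, measured in units of $g$. Each batch executes one trade, and balances must remain nonnegative. Up to an additive constant, the tracking error is comparable to the total volume traded.

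Repeating a $U_0$-cycle $V$ times gives the members of $U_1$ balances of order $V$. They can then run their own cycles at scale $V$, which gives the members of $U_2$ balances of order $V^2$, and so on. For the converse, Hoffman's error bound shows that any feasible list of trades is close in aggregate to a $U_j$-cycle. The discrepancy is controlled by the payments of players outside $U_j$, which are $O(V^j)$ by induction. Finally, each level uses up at least two players. Appendix B contains the proof. ∎

**Corollary 1 (When consistency implies tracking).** Let $V_T\le C_T=o(T)$. Consider the property that every DB$(C)$-consistent profile has sublinear tracking error on every sequence from $\mathcal F$ with at most $V_T$ changes.

1. If $V_T\to\infty$, the property holds if and only if $\mathcal F$ is not leaky and has degree $0$.
2. If $V_T$ is a constant of at least $2N+2$, it holds if and only if $\mathcal F$ is not leaky.

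Both statements remain true if only universal policies are allowed.

### 4.3 Recognizing the classes

Define the cone of *Minty weights*
$$\Lambda(\Gamma)=\{w\in\mathbb R^N_+:w\cdot r_\Gamma(q)\ge0\text{ for all }q\in\Delta(A)\},$$
and let $\Lambda(\mathcal F)=\bigcap_{\Gamma\in\mathcal F}\Lambda(\Gamma)$. By the minimax theorem, $w\ge0$ lies in $\Lambda(\Gamma)$ exactly when some mixed profile $x$ satisfies $\sum_iw_i[u^i(x^i,a^{-i})-u^i(a)]\ge0$ for all $a$. The results of this subsection are proved in Appendix C.

**Proposition 2 (Minty weights).** There are no savers if and only if each $\Lambda(\Gamma)$ contains a strictly positive vector. In that case $\mathcal F$ is not leaky, and:

1. $d=0$ if and only if $\Lambda(\mathcal F)$ has nonempty interior;
2. $d\le1$ if $\Lambda(\mathcal F)$ contains a strictly positive vector;
3. $d=\infty$ if $\Lambda(\mathcal F)=\{0\}$.

If there is a saver and some game in $\mathcal F$ has only quasi-strict Nash equilibria, then $\mathcal F$ is leaky.

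An equilibrium is quasi-strict if every pure best reply has positive probability. Almost every game has only such equilibria (Harsanyi 1973). Generically, then, consistency implies tracking as $V_T\to\infty$ *exactly when the games share an open set of Minty weights*. Single best-reply games have $\Lambda(\Gamma)=\mathbb R_+^N$, which recovers Theorem 2 of CGL.

**Proposition 3 (Two players).** Let $N=2$ and suppose there are no savers. Define
$$J(\Gamma)=\{\theta>0:(1,\theta)\in\Lambda(\Gamma)\},\qquad\rho=\frac{\max_\Gamma\inf J(\Gamma)}{\min_\Gamma\sup J(\Gamma)}\in[0,\infty).$$
In the range of Theorem 2, with $c_0$ enlarged if necessary,
$$E_{\mathcal F}\asymp\begin{cases}g,&\rho<1,\\ \min\{T,gV\},&\rho=1,\\ \min\{T,g\rho^{V/2}\},&\rho>1.\end{cases}$$

**Proposition 4 (All degrees occur).** For $N\ge2$, every value in $\{0,1,\dots,\lfloor N/2\rfloor,\infty\}$ is the degree of a family of binary-action games that all have the same unique CCE.

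### 4.4 Revisiting Examples 1 and 2

In Example 1, the targets $\frac12(\delta_{(1,1)}+\delta_{(2,2)})$ and $\delta_{(2,2)}$ satisfy (1) with $B=0$. By Theorem 1, for every sublinear $C_T\ge1$, universal consistent policies can charge the dominated price in all but $o(T)$ periods of the second half, in expectation. This refutes the conjecture that consistency implies the hypothesis of Theorem 4 of CGL.

In Example 2, the intervals $J$ are $(0,1/\omega]$ and $[\omega,\infty)$, by (7) in Appendix C. Hence $\rho=\omega^2$. Below the cap, the error has order $g$, $gV$ or $g\omega^V$ according as $\omega<1$, $\omega=1$ or $\omega>1$.

Zero-sum games are also affected. Each has $1\in J$. Matching pennies has $J=\{1\}$, since both regret vectors $\pm(1,-1)$ occur. Any zero-sum family containing it therefore has degree $1$. The family consisting of matching pennies and a copy with player 1's payoffs doubled has $\rho=2$. The error is then exponential in $V$, although no best reply ever changes.

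## 5 Social efficiency of outcomes

Attach a welfare function $W_\Gamma:A\to[0,\bar W]$ to each game, and let
$$\underline W_T=\sum_{t=1}^T\min_{q\in\mathcal H(\Gamma_t)}\mathbb E_{a\sim q}W_{\Gamma_t}(a).$$
The dynamic price of anarchy of CGL is the upper limit of average optimal welfare, divided by $\liminf_T\underline W_T/T$.

**Corollary 2 (Dynamic price of anarchy).** Let $\mathcal G_T$ have at most $C_T=o(T)$ changes.

1. Every profile $\pi$ has expected total welfare at least $\underline W_T-\bar W\,err(\mathcal G_T,\pi)$.
2. Some universal DB$(C)$-consistent profile has expected total welfare $\underline W_T+o(T)$.
3. For every $R$, there is a sequence alternating between two $2\times2$ games, with $O(\sqrt T)$ changes and additive welfare, whose dynamic price of anarchy is $1$. For every sublinear $C_T$ at least the number of changes, some universal consistent profile obtains asymptotically less than a fraction $1/R$ of optimal welfare.

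The proof is in Appendix D. For families of degree $0$, parts 1 and 2 show that the dynamic price of anarchy is the exact worst case. Part 3 shows that Corollary 2 of CGL needs a further hypothesis. The hypothesis of their Theorem 4, on which its proof relies, suffices. Their bound for smooth games does not use tracking and is unaffected.

## 6 Concluding remarks

**Summary and implications.** A dynamic regret bound constrains a running total, which players can replenish by saving and trading. We have determined how much tracking error this allows in every finite family of games. Outside degree $0$, a platform cannot obtain tracking by requiring consistency against a larger sublinear budget. It needs either a sufficiently fast regret rate, when Theorem 2 permits one, or a guarantee that prevents negative regret from being carried forward.

**Future research directions.** We found the exact exponential rate only for two players without savers. Our test uses the noiseless feedback of the basic model of CGL, and noise may alter the range of $g$ in which the lower bounds hold. Infinite families may exhibit further growth rates, since their cones of trades need not be finitely generated.

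# Appendix

## A Proofs of §4.1

**Proof of Lemma 1.** Fix $i$ and $k$. Let the opponents follow $\pi^{-i}$ through batch $k$ and play a fixed profile $\bar a^{-i}$ afterwards. This is an admissible $\sigma^{-i}$, because past payoffs are functions of past outcomes.

On each batch $j\le k$, let the benchmark play an action attaining $r^i_{\Gamma_{(j)}}(\bar\delta^\pi_{(j)})$. On each later batch, let it play a best reply to $\bar a^{-i}$. The benchmark has at most $C$ changes. Its expected advantage through batch $k$ is the sum in the lemma, and its advantage in each later period is nonnegative. ∎

**Proof of Proposition 1.**

**Part I: Preliminaries.** We construct a schedule $s_1,\dots,s_T\in A$. Within batch $k$, start from $\xi_0=0\in\mathbb R^A$. In its $n$-th period, schedule an outcome $s$ maximizing $(\xi_{n-1}+q_k)(s)$, and set $\xi_n=\xi_{n-1}+q_k-\delta_s$.

The entries of $\xi_{n-1}+q_k$ sum to one, so the largest is positive. By induction, the entries of $\xi_n$ exceed $-1$ and sum to zero. Thus $|\xi_n|\le2|A|$, and every interval $I$ inside the batch satisfies
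$$\Big|\sum_{t\in I}\delta_{s_t}-|I|q_k\Big|\le4|A|.$$

Let $(x_t)$ have at most $C$ changes, and let $t^*\le T$. Split $\{1,\dots,t^*\}$ into at most $2C+1$ intervals on which both the game and $x_t$ are constant. Writing $k(t)$ for the batch containing $t$, we get
$$\sum_{t\le t^*}\big[u^i_t(x_t,s_t^{-i})-u^i_t(s_t)\big]\le\sum_{t\le t^*}r^i_{\Gamma_t}(q_{k(t)})+8M|A|(2C+1)\le B+16M|A|g_0.\tag{3}$$
The last step uses (1) and the fact that the middle sum is affine in $t^*$ between batch endpoints.

**Part II: Policy design.** Let $K=\sum_i|A^i|$ and $\gamma=1/(Kh)$. Initially, player $i$ plays each action other than $s^i_t$ with probability $\gamma$, and plays $s^i_t$ otherwise. She records a *mismatch* when her realized payoff differs from $u^i_t(a^i_t,s_t^{-i})$. She raises an *alarm* the first time that either

(a) she records a mismatch while off schedule, or

(b) she records her $h$-th mismatch.

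From the next period on, she runs a fresh copy of the universal $(C,\bar cg_0)$-policy for horizon $T$.

**Part III: Analysis.** First suppose all players use these policies in $\mathcal G_T$. Consider the process in which alarms are ignored, which agrees with true play until the first alarm. In each period, some player is off schedule with probability at most $1/h$. At least two are off schedule with probability at most $1/h^2$.

A mismatch requires another player to be off schedule. An alarm of type (a) thus has probability at most $T/h^2$. An alarm of type (b) requires $h$ periods with someone off schedule, which has probability at most $T/h^2$ by Markov's inequality. Hence $\mathbb P(a_t\ne s_t)\le\varepsilon$ for every $t$. Together with $|\xi_{n_k}|\le2|A|$, this proves (2).

Now let player $i$ face arbitrary payoffs $\tilde u^i_t$ and an arbitrary $\sigma^{-i}$. Let $\tau$ be the period of her alarm, or $T$ if there is none. Call a period $t\le\tau$ *regular* if $a^i_t=s^i_t$ and
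$$\tilde u^i_t(x,a_t^{-i})=u^i_t(x,s_t^{-i})\qquad\text{for all }x\in A^i.\tag{4}$$
Every other period $t\le\tau$ is of one of three kinds.

- She is off schedule. The expected number of such periods is at most $T/h\le h$.
- Equality (4) fails for some $x\ne s^i_t$. Conditional on the past and on $a_t^{-i}$, she then raises the alarm with probability at least $\gamma$. There is at most one alarm, so the expected number of such periods is at most $1/\gamma=Kh$.
- She is on schedule and (4) fails for $x=s^i_t$. This is a mismatch, so it happens at most $h$ times.

In a regular period her regret equals the corresponding term on the left of (3). In other periods the two differ by at most $4M$. Since (3) holds for every $t^*$, her expected regret through $\tau$ is at most $B+16M|A|g_0+4M(K+2)h$.

Conditional on the history through $\tau$, her remaining expected regret is at most $\bar cg_0$. To see this, extend the remaining payoff sequence to length $T$ by zero payoffs and apply the universal guarantee. Adding the two bounds completes the proof. ∎

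**Proof of Theorem 1.** Statement 2 implies statement 1. Statement 1 implies statement 3 by Lemma 1 and the Lipschitz property of $r$. Given statement 3, apply Proposition 1 for all large $T$ with $h=\lceil T^{2/3}\rceil$. The regret bound is $o(T)$. Summing (2) gives at most $2|A|(C_T+1)+2\varepsilon T=o(T)$, which is statement 2. ∎

## B Proofs of §4.2

We use the error bound of Hoffman (1952). For each matrix $Q$ there is a constant $\kappa(Q)$ with the following property. If $Qx\le y$ is feasible, then every point $x_0$ lies within distance $\kappa(Q)|(Qx_0-y)^+|$ of a solution. The constant does not depend on $y$.

For $\mu\ge0$, write $D_\Gamma(\mu)=|\mu|\operatorname{dist}(\mu/|\mu|,\mathcal H(\Gamma))$, with $D_\Gamma(0)=0$.

**Lemma 2.** Suppose $\mathcal F$ is not leaky. There is $\kappa\ge1$ such that, for all $\Gamma\in\mathcal F$, $\mu\ge0$ and $z\in Z_\Gamma$:

(a) $D_\Gamma(\mu)\le\kappa|r^P_\Gamma(\mu)^+|$ and $|r^P_\Gamma(\mu)|\le\kappa D_\Gamma(\mu)$.

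(b) $|z^+|\le\kappa^2|z^-|$. In particular, the only nonnegative trade is zero.

(c) Some $\mu_z\ge0$ satisfies $r^P_\Gamma(\mu_z)\le-z$, $|\mu_z|\le\kappa|z^+|$ and $|z^+|\le\kappa D_\Gamma(\mu_z)$.

**Proof.** Since $\mathcal F$ is not leaky, $\mathcal H(\Gamma)=\{q\in\Delta(A):r^P_\Gamma(q)\le0\}$. Hoffman's bound and homogeneity give the first inequality in (a). Since $P$ contains no saver, $r^P_\Gamma$ vanishes on $\mathcal H(\Gamma)$. The Lipschitz property then gives the second.

Whenever $z\le-r^P_\Gamma(\mu)$, part (a) yields
$$|z^+|\le|r^P_\Gamma(\mu)|\le\kappa D_\Gamma(\mu)\le\kappa^2|r^P_\Gamma(\mu)^+|\le\kappa^2|z^-|.$$
This proves (b) and the last inequality in (c). Finally, the conditions $\mu\ge0$ and $r^P_\Gamma(\mu)\le-z$ form a feasible linear system whose matrix depends only on $\Gamma$. Its total violation at $\mu=0$ is at most $\max_i|A^i|\cdot|z^+|$. Hoffman's bound supplies $\mu_z$, after enlarging $\kappa$. ∎

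### B.1 The volume of trade

Suppose $\mathcal F$ is not leaky. A *path* of length $L$ is a list of trades $z_1,\dots,z_L$ whose balances $b_k=\mathbf 1+\sum_{\ell\le k}z_\ell$ are all nonnegative. Define
$$\Phi(L)=1+\sup_{\text{paths of length }L}\ \sum_{\ell=1}^L|z_\ell^+|.$$
Since zero is a trade, $\Phi$ is nondecreasing.

**Lemma 3.** If $d<\infty$, then $d\le|P|/2$ and $\Phi(L)\asymp L^d$ for $L\ge1$. If $d=\infty$, then $ce^{cL}\le\Phi(L)\le c'e^{c'L}$.

**Proof.** **Part I: Lower bounds.** Consider a nontrivial $U$-cycle $(y_\ell)$ and a balance $b\ge0$ with $b^i\ge\beta$ for all $i\in U$. Multiply the cycle by $\beta/\sum_\ell|y_\ell|$. Executing it from $b$ keeps all balances nonnegative, and no balance ends below its starting value. It can therefore be repeated. Also, by concatenating cycles, we can fix for each $j$ a $U_j$-cycle whose sum is positive on all of $U_{j+1}$.

Let $1\le d<\infty$. The sets $U_0,\dots,U_{d-1}$ are nonempty, because $\emptyset$-cycles are trivial by Lemma 2(b). For $j=0,\dots,d-2$ in turn, execute the fixed $U_j$-cycle $n$ times at a scale proportional to $n^j$. By induction this is feasible and leaves balances of at least $cn^{j+1}$ on $U_{j+1}$.

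Then execute a nontrivial $U_{d-1}$-cycle $n$ times at a scale proportional to $n^{d-1}$. Some trade in this cycle has a positive coordinate, since nonpositive trades with a nonnegative sum are all zero. The path has length $O(n)$ and $\sum_\ell|z_\ell^+|\ge cn^d$. Hence $\Phi(L)\ge cL^d$. For $d=0$ this follows from $\Phi\ge1$.

If $d=\infty$, the sets $U_j$ stabilize at some $U=U^\sharp$, which is nonempty by Lemma 2(b). One suitably scaled execution of the fixed $U$-cycle multiplies $\min_{i\in U}b^i$ by at least a constant greater than one. Since $\Phi(L)\ge b_L^i$ for every path and every $i$, the exponential lower bound follows.

**Part II: Upper bounds.** Along any path, $z_k^-\le b_{k-1}$. Lemma 2(b) gives $|z_k^+|\le\kappa^2|b_{k-1}|$ and $|b_k|\le(1+\kappa^2)|b_{k-1}|$. Thus $\Phi(L)\le c'e^{c'L}$ in all cases.

Now let $d<\infty$. The intersection of each $Z_\Gamma$ with each closed orthant is generated by finitely many nonzero vectors. Collect all these generators as the columns $y_\nu$ of a matrix $Y$. Every trade is a nonnegative combination of columns from a single orthant, so negative parts add without cancellation in that combination.

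Given a path of length $k$, represent each trade in this way and add the coefficient vectors. The result $\alpha\ge0$ satisfies $b_k=\mathbf1+Y\alpha$. For every $j$, it also satisfies
$$p_j(\alpha):=\sum_\nu\alpha_\nu\sum_{i\in P\setminus U_j}(y^i_\nu)^-=\sum_{\ell\le k}\ \sum_{i\in P\setminus U_j}(z^i_\ell)^-.$$
Consider the linear system
$$\alpha^*\ge0,\qquad Y\alpha^*\ge0,\qquad p_j(\alpha^*)\le0.$$
It has the solution zero. For any solution, the list $(\alpha^*_\nu y_\nu)_\nu$ is a $U_j$-cycle. Because $Y\alpha\ge-\mathbf1$, Hoffman's bound gives a solution with
$$|\alpha-\alpha^*|\le c\,\big(1+p_j(\alpha)\big).\tag{5}$$
For $i\in P\setminus U_{j+1}$, the definition of $U_{j+1}$ forces $(Y\alpha^*)^i=0$. Therefore
$$b^i_k\le c\,\big(1+p_j(\alpha)\big)\qquad\text{for }i\in P\setminus U_{j+1}.\tag{6}$$

Let $\psi_j(L)$ be the supremum of $1+p_j(\alpha)$ over paths of length at most $L$. Then $\psi_0=1$. Apply (6) to each initial segment of a path and use $(z^i_\ell)^-\le b^i_{\ell-1}$. This gives $\psi_{j+1}(L)\le cL\,\psi_j(L)$, and so $\psi_d(L)\le cL^d$.

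Every $U_d$-cycle is trivial and the columns of $Y$ are nonzero. Thus $\alpha^*=0$ when $j=d$, and (5) gives $|\alpha|\le cL^d$. Since $\sum_\ell|z_\ell^+|\le|\alpha|\max_\nu|y_\nu|$, we obtain $\Phi(L)\le c'L^d$.

**Part III: The bound on the degree.** Let $j<d<\infty$. It suffices to show that $|U_j\setminus U_{j+1}|\ge2$. Suppose otherwise. We claim that every $U_j$-cycle is then a $U_{j+1}$-cycle.

This is clear if the two sets are equal, so let $U_j\setminus U_{j+1}=\{i\}$. If a $U_j$-cycle contains a trade with a negative $i$-th coordinate, it also contains a trade $y$ with $y^i>0$. All negative coordinates of $y$ lie in $U_{j+1}$. Append to $y$ a large multiple of the fixed $U_j$-cycle from Part I. The result is a $U_j$-cycle whose sum is positive at $i$. This contradicts $i\notin U_{j+1}$ and proves the claim.

The sets $U_j$ and $U_{j+1}$ therefore have the same cycles, one of which is nontrivial. It follows that $U_{j+2}=U_{j+1}$, and hence $d=\infty$, a contradiction. ∎

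### B.2 From trades to policies

A *plan* of length $L$ is a list of pairs $(\Gamma^\ell,\mu_\ell)\in\mathcal F\times\mathbb R^A_+$ such that $\sum_{\ell\le k}r^i_{\Gamma^\ell}(\mu_\ell)\le1$ for every player $i$ and every $k\le L$. Its *mass* is $m=\sum_\ell|\mu_\ell|$ and its *error* is $D=\sum_\ell D_{\Gamma^\ell}(\mu_\ell)$.

**Lemma 4.** For every $\lambda\ge1$ there is $c_0=c_0(\lambda,A,M)$ with the following property. Take a plan with $D\ge1/\lambda$ and $m\le\lambda D$. Suppose that $V\ge2L$, or that $V\ge L$ and consecutive games in the plan differ. If $V\le C<T$ and $c_0g_0\le g\le T$, then
$$E_{\mathcal F}\ge\frac{\min\{T,gD\}}{8\lambda},$$
and universal policies attain this bound.

**Proof.** Let $\zeta=\min\{g/2,T/(2m)\}$. For each $\ell$, create a batch of $\Gamma^\ell$ with length $\lfloor\zeta|\mu_\ell|\rfloor+1$ and target $\mu_\ell/|\mu_\ell|$. If $\mu_\ell=0$, use any CCE as the target. Separate equal consecutive games by one period of another game.

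Since $L\le g_0\le T/c_0$, these batches occupy at most $T/2+2L<T$ periods when $c_0>4$. Fill the rest of the horizon with a game different from $\Gamma^L$. Give all added batches CCE targets. The sequence has at most $V$ changes and satisfies (1) with $B=\zeta+2ML\le g/2+2Mg_0$.

Apply Proposition 1 with $h=\lceil12\lambda\sqrt T\rceil\le13\lambda g_0$, so that $\varepsilon\le1/(4\lambda)$. For large $c_0$, the resulting policies are universal $(C,g)$-policies. Counting only the batches from the plan, (2) gives
$$err\ge\zeta D-2\varepsilon(\zeta m+L)-2|A|L\ge\tfrac12\zeta D-(2|A|+1)g_0.$$
Moreover,
$$\zeta D\ge\tfrac12\min\{gD,T/\lambda\}\ge\frac g{2\lambda}\ge\frac{c_0g_0}{2\lambda}.$$
For $c_0\ge8\lambda(2|A|+1)$ we get $err\ge\zeta D/4$, which proves the lemma. ∎

**Proof of Theorem 2.** *Upper bounds.* The tracking error never exceeds $2T$. If $\mathcal F$ is not leaky, Lemma 1 shows that the trades
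$$z_k=-\frac{n_k}{g}\,r^P_{\Gamma_{(k)}}\big(\bar\delta^\pi_{(k)}\big)$$
form a path of length at most $V+1$. By Lemma 2(a) and the nonnegativity of the final balance,
$$err\le\kappa g\sum_k|z_k^-|\le\kappa g\Big(|P|+\sum_k|z_k^+|\Big)\le\kappa Ng\,\Phi(V+1).$$
Lemma 3 now gives the upper bounds and $d\le N/2$.

*Lower bounds.* There is $\eta>0$ such that each saver $i$ has a game in $\mathcal F$ and a CCE $q^i$ of that game with $r^i(q^i)\le-\eta$. The *prelude of size $R$* lists these games with the measures $(2MR/\eta)q^i$. It has length at most $N$, mass $O(R)$ and error zero. During it no player's accumulated regret is positive, and each saver ends with at most $-2MR$. The savers' constraints therefore hold along any continuation of mass at most $R$. If there are no savers, the prelude is empty.

Suppose $\mathcal F$ is leaky, and take $\Gamma$ and $q$ as in Definition 3. The prelude of size $T$ followed by $(\Gamma,Tq)$ is a plan of length at most $N+1$. Its mass and error both have order $T$. Lemma 4 gives $E_{\mathcal F}\ge cT$.

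Suppose $\mathcal F$ is not leaky, and let $L=\lfloor V/2\rfloor-N\ge V/(2N+3)$. By Lemma 3, it suffices to prove $E_{\mathcal F}\ge c\min\{T,g\Phi(L)\}$.

If $\Phi(L)\le3$, choose $\Gamma$ and a distribution $q\notin\mathcal H(\Gamma)$. Then apply Lemma 4 to the one-step plan $(\Gamma,q/(2M))$.

Otherwise choose a path of length $L$ with $S:=\sum_\ell|z^+_\ell|\ge\Phi(L)/2$. Replace each trade $z_\ell$ by its game and the measure $\mu_{z_\ell}$ of Lemma 2(c). Prepend the prelude of size $\kappa S$. Each player in $P$ then has accumulated regret at most $1$ at every step, because the balances of the path are nonnegative. We obtain a plan of length at most $V/2$, mass $O(S)$ and error at least $S/\kappa$. Lemma 4 applies with $\lambda$ depending only on $\mathcal F$ and $M$, and gives the required bound. ∎

**Proof of Corollary 1.** Sufficiency follows from the upper bounds of Theorem 2. For necessity, take $g(T)=c_0g_0(T,C_T)$ if $\mathcal F$ is leaky. If $d\ge1$ and $V_T\to\infty$, take $g(T)=\max\{c_0g_0(T,C_T),T/V_T\}$. In both cases $g(T)=o(T)$. For all large $T$, Theorem 2 provides a sequence of games and universal $(C_T,g(T))$-policies with error at least $cT$. ∎

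## C Proofs of §4.3

**Proof of Proposition 2.** If $\Lambda(\Gamma)$ contains a strictly positive vector, then $r_\Gamma(q)\le0$ forces $r_\Gamma(q)=0$. If this holds for every game, there are no savers.

Conversely, suppose there are no savers. Then $P$ contains all players, so $\mathcal F$ is not leaky. The polar cone of $Z_\Gamma$ is $\Lambda(\Gamma)$. By Lemma 2(b), $Z_\Gamma$ is disjoint from the unit simplex of $\mathbb R^N$. Strict separation gives a strictly positive vector in $\Lambda(\Gamma)$.

The cone $Z=\sum_\Gamma Z_\Gamma$ is polyhedral and has polar $\Lambda(\mathcal F)$. Thus $\Lambda(\mathcal F)$ has nonempty interior exactly when $Z$ contains no line. If $\pm z\in Z$ with $z\ne0$, writing both as sums of trades produces a nontrivial $P$-cycle. Conversely, if a $P$-cycle has sum $y\ge0$ and contains $z_1\ne0$, then $-z_1=\sum_{\ell\ne1}z_\ell-y\in Z$. This proves statement 1.

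A strictly positive vector in $\Lambda(\mathcal F)$ forces every cycle to have sum zero. Then $U_1=\emptyset$, and statement 2 follows from Lemma 2(b). If $\Lambda(\mathcal F)=\{0\}$, then $Z=\mathbb R^N$ contains $\mathbf1$. Hence $U_j=P$ for all $j$, which proves statement 3.

Finally, let $i$ be a saver and suppose $\mathcal F$ is not leaky. Fix any $\Gamma\in\mathcal F$ and fully mixed actions $x^i_n$ converging to a pure action. Let $x_n^{-i}$ be a Nash equilibrium of the game among the other players when $i$ uses $x^i_n$. The product distribution has $r^j_\Gamma=0$ for all $j\ne i$. Since $i\notin P$, it belongs to $\mathcal H(\Gamma)$. Thus $x^i_n$ is a best reply, and so is every action of $i$.

Any limit point of $(x_n)$ is a Nash equilibrium in which $i$ plays a pure action although all her actions are best replies. Every game in $\mathcal F$ therefore has an equilibrium that is not quasi-strict, which proves the last assertion. ∎

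**Proof of Proposition 3.** Each $J(\Gamma)$ is a nonempty interval, closed in $(0,\infty)$. Let $\theta_1=\max_\Gamma\inf J(\Gamma)$ and $\theta_2=\min_\Gamma\sup J(\Gamma)$. If $\theta_1<\theta_2$, the intervals share an open interval, so $d=0$ by Proposition 2. If $\theta_1=\theta_2$, they share exactly one point, so $d=1$. Theorem 2 covers both cases.

Let $\theta_1>\theta_2$. Every $J(\Gamma)$ contains a point $\theta_\Gamma\in[\theta_2,\theta_1]$. Put $f_\theta(b)=\theta^{-1/2}b^1+\theta^{1/2}b^2$. A trade in $Z_\Gamma$ does not increase $f_{\theta_\Gamma}$. For $\theta,\theta'\in[\theta_2,\theta_1]$, we have $f_{\theta'}\le\sqrt\rho\,f_\theta$ on $\mathbb R^2_+$. Along any path, therefore, $|z_k^+|\le|b_k|\le c\rho^{k/2}$. Hence $\Phi(L)\le c'\rho^{L/2}$, and the upper bound follows as in Theorem 2.

For the lower bound, let $\Gamma$ attain $\theta_1$ and $\Gamma'$ attain $\theta_2$. These games are distinct. Each cone of Minty weights is the closure of its strictly positive elements. The bipolar theorem therefore gives $(\theta_1,-1)\in Z_\Gamma$ and $(-\theta_2,1)\in Z_{\Gamma'}$.

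Execute $\rho^n(\theta_1,-1)$ and then $\rho^{n+1}(-\theta_2,1)$, for $n=0,1,\dots$. The balance moves from $(1,\rho^n)$ to $(1+\rho^n\theta_1,0)$ and then to $(1,\rho^{n+1})$. The first $V$ trades thus form a path with $\sum_\ell|z_\ell^+|\ge c\rho^{V/2}$. Lemma 2(c) converts it to a plan of length $V$ whose consecutive games differ. Lemma 4 completes the proof. ∎

**Proof of Proposition 4.** Let all action sets be $\{0,1\}$. For a leader $i$, a set $S$ of other players and $\omega>0$, define $G(i,S,\omega)$ by
$$u^j(a)=\omega\,\mathbf 1(a^j=a^i)\quad(j\in S),\qquad u^j(a)=1-a^j\quad(j\notin S).$$
In a CCE, the players outside $S$ must play $0$, and then so must those in $S$. The unique CCE is therefore $\delta_{\mathbf0}$. All regrets vanish there, so a family of such games has no savers.

For $\mu\ge0$, let $t=\mu(\{a:a^i=1\})$. Then $r^i(\mu)=t$. Comparison with action $0$ gives $r^j(\mu)\ge-\omega t$ for $j\in S$, and $r^j(\mu)\ge0$ for the remaining players. All these bounds are attained by putting mass $t$ on $\mathbf0$ and mass $t$ on the indicator vector of $S\cup\{i\}$. With $\mathbf e_j$ denoting unit vectors, it follows that
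$$Z_{G(i,S,\omega)}=\Big\{z: z\le t\Big(\omega\sum_{j\in S}\mathbf e_j-\mathbf e_i\Big)\text{ for some }t\ge0\Big\}.\tag{7}$$

Consider the family $\{G(1,\{2\},\omega),G(2,\{1\},\omega)\}$. For $\omega<1$, the coordinates of each nonzero trade have a negative sum, so the degree is $0$. For $\omega>1$, the two generating trades form a $\{1,2\}$-cycle with a positive sum in both coordinates. The degree is then infinite.

For $1\le d\le N/2$, take the games
$$G\big(2n-1,\{2n,2n+1\}\cap\{1,\dots,2d\},1\big),\qquad G\big(2n,\{2n-1\},1\big),\qquad n=1,\dots,d.$$
We show by induction that $U_{j+1}=\{2j+3,\dots,2d\}$ for $0\le j<d$.

In a $U_j$-cycle, a trade can have $t>0$ in (7) only if its leader lies in $\{2j+1,\dots,2d\}$. Every trade of the cycle is therefore nonpositive outside this set and satisfies $z^{2j+1}+z^{2j+2}\le0$. This gives $U_{j+1}\subseteq\{2j+3,\dots,2d\}$.

Conversely, for $j+1\le n<d$, the two generating trades of pair $n$ form a $U_j$-cycle with sum $\mathbf e_{2n+1}$. Appending the trade $\mathbf e_{2n+2}-\mathbf e_{2n+1}$ gives one with sum $\mathbf e_{2n+2}$. This completes the induction.

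Pair $d$ supplies a nontrivial $U_j$-cycle for every $j<d$, while $U_d=\emptyset$. The degree is therefore $d$. ∎

## D Proofs of §5

**Proof of Corollary 2.** For part 1, compare $\bar\delta^\pi_{(k)}$ with a nearest CCE in each batch. For part 2, apply Theorem 1 with a welfare-minimizing CCE as the target of each batch.

For part 3, take the two games of Example 2 with $\omega\ge1$. Add $\omega^2$ to the follower's payoff whenever the leader plays $0$. This changes no regrets. In both games, additive welfare is maximized at the unique CCE $(0,0)$, where it equals $1+\omega+\omega^2$. At $(1,1)$ it equals $\omega$.

Alternate the games every $\lfloor\sqrt T\rfloor$ periods, and use the target
$$q=\frac{\delta_{(0,0)}+\omega\,\delta_{(1,1)}}{1+\omega}$$
throughout. The leader's regret per period is $\omega/(1+\omega)$ and the follower's is its negative. Thus (1) holds with $B=\sqrt T$. Theorem 1 gives universal consistent policies whose average welfare converges to
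$$\frac{1+\omega+2\omega^2}{1+\omega}\le2\omega.$$
This is less than a fraction $2/\omega$ of the optimum. Taking $\omega\ge2R$ completes the proof. ∎
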